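# Global Stability of Full-Form Model-Free Adaptive Predictive Control up to the High-Order Limit of Deterministic Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—Model-free adaptive predictive control (MFAPC) based on full-form dynamic linearization (FFDL) has been claimed to regulate Lipschitz plants once its input weight $\lambda$ is large. We prove a corrected and strengthened theorem and show that its Lipschitz range is optimal. Let the plant be Lipschitz and uniformly exponentially stable under constant inputs, with a nondecreasing steady-state map. Let a reset keep the predictor bounded and the sum of its step response uniformly positive. Then, above an explicit $\lambda_{\min}$, the output converges to any attainable set point from every initial state, for any input delay and pseudo orders. If the steady-state slope is bounded away from zero, convergence is exponential and robust to disturbances and moving references. The stability hypothesis holds whenever the maximum-norm Lipschitz constant $a$ with respect to past outputs is less than one. For every $a>1$ and every sufficiently high order, no deterministic causal controller keeps all plants with that constant bounded, even without noise and with a known additive input.

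*Index Terms*—model-free adaptive predictive control, full-form dynamic linearization, discrete-time nonlinear systems, capability of feedback

## I. INTRODUCTION

Model-free adaptive control (MFAC) describes an unknown plant by a linear relation between input and output increments, whose coefficients are estimated online [2], [3]. Zhang [1] extended the full-form version to a prediction horizon of several steps. The main result, [1, Theorem 2], asserts bounded signals and convergence to a constant set point for all sufficiently large $\lambda$. Its statement places no restriction on the Lipschitz constant and gives no value for the threshold. Zhang later questioned the large-$\lambda$ analysis and proposed examining the closed-loop poles at each instant [4], [5]. Such a test does not by itself prove stability of a time-varying loop.

For large $\lambda$, MFAPC resembles a low-gain integral controller, and we borrow the separation of slow and fast variables from that theory [6]. Time-varying gains are treated in [7] for linear plants with input nonlinearities. The closest nonlinear discrete-time result is due to Simpson-Porco [8]. It covers multivariable plants with input constraints, and proves local exponential stability for a fixed gain and a strongly monotone steady-state map. In MFAPC the gains may change abruptly at every step.

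One may also ask whether another controller could handle a larger class. Xie and Guo [9] showed that the critical Lipschitz constant for first-order plants with an additive input is $3/2+\sqrt2$. Impossibility conditions for higher orders appear in [10], [11], and the exact high-order limit is posed as an open question in [12]. Liu [13] characterizes the threshold for first-order vector plants by a game.

The contributions of this paper are as follows.

1) For open-loop stable Lipschitz plants with a monotone steady-state map, we prove global convergence of the control law of [1] with a modified reset. The threshold $\lambda_{\min}$ is explicit and needs no positive lower bound on the plant gain. When such a bound exists, we obtain an exponential tracking estimate with disturbances and moving references.

2) For plants whose gradient has Euclidean norm at most $b$ and whose total input gain is uniformly positive, the conclusion of [1, Theorem 2] holds for this controller throughout the class exactly when $b\sqrt{L_y}\le1$. Here $L_y$ is the number of past outputs in the plant.

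3) In the maximum norm, the critical Lipschitz constant over all deterministic controllers tends to $1$ as the order grows. MFAPC reaches every smaller constant. To our knowledge this limit is new.

Section II introduces the models. Section III gives the controller and the theorems. Section IV contains examples, and Section V concludes. The proofs are in the Appendix.

## II. DYNAMIC LINEARIZATION PREDICTIVE MODELS

### A. System Model

Consider the single-input single-output plant

$$y(k+1)=f\big(y(k),\dots,y(k-n_y),u(k),\dots,u(k-n_u)\big)+w(k),\tag{1}$$

where $w$ is a disturbance. Let $L_y,L_u\ge1$ be the pseudo orders of the controller, and fix an integer $n>\max\{n_y,n_u,L_y,L_u\}$. The state is

$$x(k)=[y(k),\dots,y(k-n+1),u(k-1),\dots,u(k-n)]^T.$$

For $w=0$ we write (1) as $x(k+1)=F_{u(k)}(x(k))$. An unmarked norm is the maximum norm or the matrix norm it induces.

*Assumption 1:* There are constants $a,\beta\ge 0$ such that

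$$|f(Y,U)-f(Y',U')|\le a\|Y-Y'\|+\beta\|U-U'\|.\tag{2}$$

For differentiable $f$, the constant $a$ bounds $\sum_i|\partial f/\partial y(k-i)|$.

*Assumption 2:* Each $F_u$ has a fixed point $\bar x(u)=[G(u),\dots,G(u),u,\dots,u]^T$. There are $C_0$ and $\theta_0<1$ with $\|F_u^j(x)-\bar x(u)\|\le C_0\theta_0^j\|x-\bar x(u)\|$ for all $x,u,j$.

*Assumption 3:* For some $\varepsilon\ge0$, $G(u)-G(u')\ge\varepsilon(u-u')$ whenever $u\ge u'$.

*Remark 1:* No sign is imposed on $\partial f/\partial u(k)$, so input delay and inverse response are allowed. The pseudo orders need not match the true orders.

### B. Predictive System Model

Let $Y_{L_y}(k)=[y(k),\dots,y(k-L_y+1)]^T$ and $U_{L_u}(k)=[u(k),\dots,u(k-L_u+1)]^T$, and stack them into $H(k)$. The FFDL model [2], [3] is

$$\Delta y(k+1)=\phi^T(k)\Delta H(k),\tag{3}$$

where $\phi(k)$ is the pseudo-gradient and $\Delta$ is the backward difference. Following [1], iterate (3) for $N$ steps with estimates $\hat\phi(k),\dots,\hat\phi(k+N-1)$, and set $\Delta u(k+j)=0$ for $j\ge N_u$. The vector of predicted outputs takes the form

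$$Y_N(k+1)=Ey(k)+\Psi_Y(k)\Delta Y_{L_y}(k)+\Psi_U(k)\Delta U_{L_u}(k-1)+\Psi(k)\Delta U_{N_u}(k).\tag{4}$$

Here $E=[1,\dots,1]^T$ and $\Delta U_{N_u}(k)=[\Delta u(k),\dots,\Delta u(k+N_u-1)]^T$. The matrix entries are polynomials in the estimates. The first column of $\Psi$ is the predicted step response. Our analysis does not require (4) to be accurate.

## III. CONTROL DESIGN AND STABILITY ANALYSIS

### A. Design of the Controller

Let $y^*$ be the reference, $e=y^*-y$, and $Y_N^*(k+1)=[y^*(k+1),\dots,y^*(k+N)]^T$. The control law of [1] is

$$\begin{aligned}\Delta u(k)&=P(k)\big[\rho\,(Y_N^*(k+1)-Ey(k))-\Psi_Y\Lambda_Y\Delta Y_{L_y}(k)-\Psi_U\Lambda_U\Delta U_{L_u}(k-1)\big],\\ P(k)&=g^T(\Psi^T\Psi+\lambda I)^{-1}\Psi^T,\qquad g=[1,0,\dots,0]^T.\end{aligned}\tag{5}$$

Here $0<\rho\le1$, and $\Lambda_Y,\Lambda_U$ are diagonal with entries in $[0,1]$. For $N=1$ this is the MFAC law of [2].

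*Assumption 4:* There are $M,\sigma>0$, independent of $\lambda$, such that for all $k$

$$\|\Psi(k)\|_2\le M,\qquad \|[\Psi_Y(k),\Psi_U(k)]\|\le M,\tag{6}$$

$$g^T\Psi^T(k)E\ge\sigma.\tag{7}$$

*Remark 2:* The designer can enforce Assumption 4. Use the projection estimator [2], [3]

$$\hat\phi(k)=\hat\phi(k-1)+\frac{\eta\,\Delta H(k-1)\big[\Delta y(k)-\hat\phi^T(k-1)\Delta H(k-1)\big]}{\mu+\|\Delta H(k-1)\|_2^2},\tag{8}$$

with $0<\eta\le2$ and $\mu>0$. Use any forecasts bounded by a fixed multiple of $\max_{j\le k}\|\hat\phi(j)\|_2$. Whenever (6) or (7) fails, reset the estimate and its forecasts to a vector $\hat\phi(0)$ that passes both tests. For $M$ large enough, one such vector has entry $\sigma$ in position $L_y+1$ and zeros elsewhere. Further resets to $\hat\phi(0)$ are allowed. For $N=1$, (7) is the usual sign test with a margin.

### B. Stability Analysis

*Lemma 1:* Under Assumptions 1 and 2 there are $\theta\in(0,1)$, $\Gamma>0$ and a function $W$ with $W(\bar x(u),u)=0$ and

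$$\begin{gathered}\|x-\bar x(u)\|\le W(x,u),\qquad W(F_u(x),u)\le\theta W(x,u),\\ |W(x,u)-W(x',u')|\le\Gamma\big(\|x-x'\|+|u-u'|\big).\end{gathered}\tag{9}$$

If Assumption 1 holds with $a<1$, then Assumption 2 holds automatically, and one may take

$$\theta=\Big(\frac{1+a}2\Big)^{1/n},\qquad\Gamma=\max\Big\{2,\frac{4\beta}{1-a}\Big\}.$$

*Proof:* See Appendix A.

*Theorem 1:* Let Assumptions 1–4 hold, and let (1) be controlled by (5) with

$$\lambda>\lambda_{\min}:=\frac{6\Gamma\sqrt N M}{1-\theta}\Big(1+\frac{4\sqrt N M^2}{\rho\sigma}\Big).\tag{10}$$

For an arbitrary initial state, put $r_0=\|x(0)-\bar x(u(-1))\|$.

1) If $w=0$ and $y^*\equiv G(u^*)$ for some $u^*$, then

$$\sum_{k\ge0}|e(k)|<\infty,\qquad\sum_{k\ge0}|\Delta u(k)|\le|u^*-u(-1)|+2r_0.\tag{11}$$

In particular, $e(k)\to0$ and $u(k)$ converges. This includes the case $\varepsilon=0$.

2) If $\varepsilon>0$, and $D=\sup|\Delta y^*(k)|$ and $\bar w=\sup|w(k)|$ are finite, then

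$$|e(k)|\le C_1\Big[\Big(1-\frac{\varepsilon\rho\sigma}{4\lambda}\Big)^k\big(|e(0)|+r_0\big)+\frac{\lambda D}{\varepsilon}+\bar w\Big].\tag{12}$$

The constant $C_1$ depends only on $\theta,\Gamma,N,M,\rho,\sigma$. If $y^*$ is bounded, so are $y$ and $u$.

*Corollary 1:* In the setting of part 1), use the estimator of Remark 2 without the test (6). For each initial state and all sufficiently large $\lambda$, the estimates stay bounded and (11) holds.

*Proof:* See Appendix B for both statements.

Some form of open-loop stability is necessary.

*Theorem 2:* Let $f$ be continuously differentiable, let $w=0$, and let (6) hold. Let the constant set point be the output at an equilibrium where the linearized plant has a pole of modulus greater than one. Then that equilibrium is unstable under (5) for all sufficiently large $\lambda$. If $f$ is linear, there is an initial state from which $\|x(k)\|$ grows exponentially for all sufficiently large $\lambda$.

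*Corollary 2:* Use (5) with the estimator of Remark 2, with or without the test (6). Consider the undisturbed, continuously differentiable plants $y(k+1)=f(H(k))$ with

$$\|\nabla f\|_2\le b,\qquad\inf\sum_j\frac{\partial f}{\partial u(k-j)}>0.$$

The following are equivalent.

1) For each such plant, set point and initial state, all sufficiently large $\lambda$ give bounded signals and $e(k)\to0$.

2) $b\sqrt{L_y}\le1$.

*Proof:* See Appendix C for both statements.

*Remark 3:* The plant $y(k+1)=2y(k)+u(k)$ is smooth and Lipschitz, has constant positive input gain, and has no zeros. Theorem 2 shows that these properties do not imply the conclusion of [1, Theorem 2]. One gap in that proof is its inequality (30). The norm obtained from a spectral radius depends on the matrix, but a single norm is used there for three matrices.

### C. The Limit for Arbitrary Controllers

A *deterministic causal controller* is any sequence of maps $u(k)=\mathcal C_k(y(k),y(k-1),\dots)$. The maps may be discontinuous and may use unlimited memory. Consider the class

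$$y(k+1)=h\big(y(k),\dots,y(k-p+1)\big)+u(k),\qquad h\in C^\infty(\mathbb R^p),\quad\sum_{i=1}^p|\partial_ih|\le a.\tag{13}$$

For $a<1$ these plants satisfy Assumptions 1–3 with $\beta=1$ and $\varepsilon=1/2$, because $G'=1/(1-\sum_i\partial_ih)$. By Theorem 1, a single MFAPC controller, depending on $a$ and $p$, regulates the whole class exponentially.

*Theorem 3:* For every $a>1$ there is $p_0$ with the following property. For every $p\ge p_0$ and every deterministic causal controller, some plant in (13), started from $y(0)=1$ and $y(j)=0$ for $j<0$, satisfies

$$\limsup_{k\to\infty}|y(k)|^{1/k}>1.$$

*Proof:* See Appendix D.

*Remark 4:* Let $a_p$ be the supremum of those $a$ for which one deterministic causal controller keeps every plant in (13) bounded from every initial state. Theorems 1 and 3 give $a_p\ge1$ and $\lim_{p\to\infty}a_p=1$. Thus the advantage of learning found at first order in [9] vanishes at high order in this norm.

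## IV. EXAMPLES

*Example 1:* The plant simulated in [1] can be written as

$$y(k+1)=0.6y(k)-0.1y(k-1)+0.6\psi(u(k))-0.05\psi(u(k-1)),$$

with $\psi(u)=(u-1)^3+1$. It is not globally Lipschitz, and its gain vanishes at $u=1$. However, $a=0.7$, and $G=1.1\psi$ is increasing and onto.

Fix an initial state and a set point. The bound (11) does not involve $\beta$, so it determines in advance a compact interval containing $u^*$ and all inputs. Replace $\psi$ outside this interval by its tangent lines. Theorem 1 applies to the modified plant, and the resulting trajectory is also a trajectory of the original plant. Hence, under Assumption 4, $e(k)\to0$ for all large $\lambda$. This includes the degenerate set point $y^*=1.1$.

*Example 2:* The usual sign test cannot replace (7). Take

$$y(k+1)=u(k)-4u(k-1)+5u(k-2),$$

which satisfies Assumptions 1–3 with $G(u)=2u$. Use $L_y=1$, $L_u=3$, $N=2$, $N_u=1$, and exact estimates and forecasts. The leading input coefficient is positive, but $\Psi=[1,-3]^T$. The characteristic polynomial of the loop has the form

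$$(z-1)(z^2+\pi_1z+\pi_2)-\frac{2\rho}{10+\lambda}(z^2-4z+5).$$

It is monic and negative at $z=1$. It therefore has a root greater than one for every $\lambda>0$.

## V. CONCLUSION

With the reset of Remark 2 and $\lambda$ above (10), FFDL-MFAPC globally regulates open-loop stable Lipschitz plants with a monotone steady-state map to attainable set points. The sufficient condition $a<1$ has the best constant that deterministic feedback can achieve for all orders. We do not claim that (10) is the smallest admissible weight, and we do not determine $a_p$ at a fixed order $p>1$.

## APPENDIX

### A. Proof of Lemma 1

Choose $J\ge1$ with $C_0\theta_0^J\le1/2$, and put

$$\theta=2^{-1/J},\qquad W(x,u)=\max_{0\le j<J}\theta^{-j}\|F_u^j(x)-\bar x(u)\|.$$

The term with $j=J$ would not exceed the term with $j=0$. This gives the first line of (9). Each $F_u^j(x)$ is Lipschitz in $(x,u)$, and

$$\|\bar x(u')-\bar x(u)\|\le\|F_{u'}^J(\bar x(u'))-F_u^J(\bar x(u'))\|+\tfrac12\|\bar x(u')-\bar x(u)\|.$$

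So $\bar x$ is Lipschitz, and hence so is $W$.

Now let $a<1$, with $\theta,\Gamma$ as stated. The contraction $y\mapsto f(y,\dots,y,u,\dots,u)$ has a fixed point $G(u)$, which is Lipschitz in $u$ with constant $\beta/(1-a)\le\Gamma/4$. For $x=[y_0,\dots,y_{n-1},u_0,\dots,u_{n-1}]^T$ put

$$W(x,u)=\max_{0\le i<n}\theta^i\max\{2|y_i-G(u)|,\ \Gamma|u_i-u|\}.$$

This function is $\Gamma$-Lipschitz in each argument. It dominates $\|x-\bar x(u)\|$ because $\theta^i\ge1/2$. Under $F_u$, the shifted entries gain a factor $\theta$ and the new input entry contributes zero. The new output entry contributes at most

$$\theta^{1-n}(a+2\beta/\Gamma)W\le\theta^{1-n}\tfrac{1+a}{2}W=\theta W.$$

This proves (9), which implies Assumption 2 with $C_0=\Gamma$ and $\theta_0=\theta$. ∎

### B. Proofs of Theorem 1 and Corollary 1

Define

$$X(k)=W(x(k),u(k-1)),\qquad s(k)=y^*(k)-G(u(k-1)),$$

$$c=1+\frac{4\sqrt NM^2}{\rho\sigma},\qquad c'=\frac{2N^{3/2}M}{\rho\sigma},\qquad\bar\kappa=\frac{\Gamma\sqrt NM}{\lambda}.$$

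Condition (10) gives $6c\bar\kappa\le1-\theta$. By (9), $\|\bar x(u)-\bar x(u')\|\le\Gamma|u-u'|$. Thus $G$ is $\Gamma$-Lipschitz and $\Gamma\ge1$, so (10) also gives $\lambda\ge2\sqrt NM^3/\sigma$.

We have $\|P\|_2\le M/\lambda$, so the absolute entries of $P$ sum to at most $\sqrt NM/\lambda$. The identity

$$\lambda(\Psi^T\Psi+\lambda I)^{-1}=I-(\Psi^T\Psi+\lambda I)^{-1}\Psi^T\Psi$$

gives $\lambda PE\ge\sigma-\sqrt NM^3/\lambda\ge\sigma/2$. Hence $\gamma(k)=\rho P(k)E$ lies in $[\rho\sigma/(2\lambda),\sqrt NM/\lambda]$.

By (9), $|e-s|\le X$, and all entries of $\Delta Y_{L_y}(k)$ and $\Delta U_{L_u}(k-1)$ have modulus at most $2X(k)$. Also $|y^*(k+i)-y^*(k)|\le ND$ for $i\le N$. So (5) becomes

$$\Delta u(k)=\gamma(k)\big(s(k)+\xi(k)\big),\qquad|\xi(k)|\le cX(k)+c'D.\tag{14}$$

The difference quotients of $G$ lie in $[\varepsilon,\Gamma]$. Therefore, for some $\kappa(k)\in[\varepsilon\rho\sigma/(2\lambda),\bar\kappa]$,

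$$s(k+1)=s(k)-\kappa(k)\big(s(k)+\xi(k)\big)+\Delta y^*(k+1).\tag{15}$$

From (9) we also obtain

$$X(k+1)\le\theta X(k)+\Gamma|\Delta u(k)|+\Gamma|w(k)|,\qquad X(0)\le\Gamma r_0.\tag{16}$$

*Part 1).* Here $D=0$ and $w=0$. Let $k_0\le\infty$ be the first time at which $2cX\le|s|$. For $k<k_0$,

$$\Gamma|\Delta u(k)|\le3c\bar\kappa X(k)\le\tfrac{1-\theta}2X(k),\qquad X(k+1)\le\tfrac{1+\theta}2X(k).$$

Summing gives $\sum_{k<k_0}|\Delta u(k)|\le X(0)/\Gamma\le r_0$.

Suppose $2cX(k)\le|s(k)|$. Then $|\xi(k)|\le|s(k)|/2$. So $\Delta u(k)$ and $s(k+1)$ have the sign of $s(k)$, and

$$2cX(k+1)\le(\theta+3c\bar\kappa)|s(k)|\le(1-\tfrac32\bar\kappa)|s(k)|\le|s(k+1)|.$$

The inequality $2cX\le|s|$ and the sign of $s$ therefore persist after $k_0$.

If $s(k_0)=0$, the system is at rest. If $s(k_0)>0$, the input increases from then on. It stays below $u^*$, because $G(u(k-1))<G(u^*)$ and $G$ is nondecreasing. The case $s(k_0)<0$ is symmetric. In all cases

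$$\sum_{k\ge k_0}|\Delta u(k)|\le|u^*-u(k_0-1)|\le|u^*-u(-1)|+r_0.$$

This proves the second bound in (11). Summing (16) now gives

$$\sum_kX(k)\le\frac{\Gamma\,(|u^*-u(-1)|+3r_0)}{1-\theta}.\tag{17}$$

By (14), $|e|\le2\lambda|\Delta u|/(\rho\sigma)+(c+1)X$, so $|e|$ is summable.

*Part 2).* Put $V=\max\{|s|,2cX\}$ and $\kappa_0=\varepsilon\rho\sigma/(4\lambda)$, so that $\kappa_0\le\bar\kappa/2\le(1-\theta)/2$. Then (14)–(16) give

$$|s(k+1)|\le(1-\kappa_0)V(k)+(1+c')D,$$

$$2cX(k+1)\le\tfrac{1+\theta}2V(k)+c'D+2c\Gamma\bar w.$$

By induction,

$$V(k)\le(1-\kappa_0)^kV(0)+\frac{(1+c')D}{\kappa_0}+\frac{4c\Gamma\bar w}{1-\theta}.$$

Since $|e|\le2V$ and $V(0)\le|e(0)|+2c\Gamma r_0$, (12) follows. If $y^*$ is bounded, then so is $G(u(k-1))=y^*(k)-s(k)$. As $\varepsilon>0$, the input is bounded. ∎

*Proof of Corollary 1.* First run the algorithm with both tests, with any $M$ admissible for $\hat\phi(0)$, and with $\lambda$ satisfying (10). In (8), the matrix multiplying $\hat\phi(k-1)$ has spectral norm at most one. The remaining term has norm at most

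$$\frac{\eta|\Delta y(k)|}{2\sqrt\mu}\le\frac{\eta X(k)}{\sqrt\mu}.$$

By (17), every estimate submitted to the tests is bounded independently of $M$ and $\lambda$. The same then holds for the forecasts and for the matrices in (4). If $M$ exceeds this bound, the test (6) never fails, and omitting it leaves the trajectory unchanged. ∎

### C. Proofs of Theorem 2 and Corollary 2

Let $z(k)$ be the deviation of $x(k)$ from the equilibrium. Let $A$ be the Jacobian there of the state map with $u(k)=u(k-1)$. It is block triangular, and the poles of the plant are among its eigenvalues. By (5) and (6),

$$|\Delta u(k)|\le\sqrt NM(1+2M)\|z(k)\|/\lambda.$$

Split $z=z_++z_0$ along the invariant subspaces of $A$ for eigenvalues of modulus $>1$ and $\le1$. Choose norms on them and numbers $\zeta>\zeta'>1$ with $|Az_+|\ge\zeta|z_+|$ and $|Az_0|\le\zeta'|z_0|$. Put $|z|=\max\{|z_+|,|z_0|\}$. For all large $\lambda$,

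$$|z(k+1)-Az(k)|\le\tfrac12(\zeta-\zeta')|z(k)|$$

in a fixed neighborhood of the equilibrium, and everywhere if $f$ is linear. While this holds, the cone $|z_0|\le|z_+|$ is invariant, and $|z_+|$ grows in it by a factor of at least $(\zeta+\zeta')/2>1$ per step. Any initial deviation with $z_0=0$ and $z_+\ne0$ proves the theorem. ∎

*Proof of Corollary 2.* Let $\varepsilon_0>0$ be the infimum in the statement. If $b\sqrt{L_y}\le1$, the Cauchy–Schwarz inequality gives (2) with

$$a=\sqrt{L_y(b^2-\varepsilon_0^2/L_u)}<1,\qquad\beta=b\sqrt{L_u}.$$

Implicit differentiation gives $G'\ge\varepsilon_0/2$, so every set point is attainable. Theorem 1 and Corollary 1 apply.

If $b\sqrt{L_y}>1$, choose $a>1$ and $\varepsilon_0>0$ with $a^2/L_y+\varepsilon_0^2\le b^2$. The plant

$$y(k+1)=\frac a{L_y}\sum_{i=0}^{L_y-1}y(k-i)+\varepsilon_0u(k)$$

belongs to the class and has a real pole greater than one. For it, (3) holds with a constant $\phi$. After the first update, (8) therefore never increases $\|\hat\phi-\phi\|_2$. So, for a fixed initial state, (6) holds with some $M$ independent of $\lambda\ge1$, even if it is not tested. Apply Theorem 2 with $y^*=0$. ∎

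### D. Proof of Theorem 3

As in [9], we choose the values of the unknown function along the trajectory and extend them afterwards. Put $Y(k)=[y(k),\dots,y(k-p+1)]^T$. We construct numbers $v(k)$ with $y(k+1)=u(k)+v(k)$ and

$$|v(k)-v(k')|\le L\|Y(k)-Y(k')\|\quad(0\le k'<k),\qquad L<a.\tag{18}$$

Each $v(k)$ is zero or a pulse of size at most $R(k)$. Suitably signed pulses keep all the vectors $Y(k)$ about $R(k)$ apart. Two pulses of opposite sign need twice that separation. We show that the controller can prevent the larger separation only at a bounded number of lags, which can then be avoided. Symbols introduced below are local to this proof.

*Step 1: Parameters.* Choose $\delta\in(0,1/4)$ with $L:=e^{2\delta}/(1-4\delta)<a$. Choose positive integers $C,q$ with $e^{-C\delta}\le\delta$ and $2^{1-q}\le\delta$. Choose levels $1/2=\omega_1<\dots<\omega_m=1$ with gaps at most $\delta$. Set

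$$d_1=0,\qquad d_{l+1}=(q+1)\big((C+1)d_l+1\big),\qquad Q=(q+1)(C+1)d_m.$$

All these numbers depend only on $a$. For a large integer $B$, fixed in Step 3, put

$$p=(C+2)B,\qquad r=e^{\delta/B},\qquad K=2r^p.$$

It suffices to treat this $p$, since a function of more variables may ignore the extra ones. Let $T$ be the least positive integer with $Kr^{1-T}/(r-1)\le\delta$. Then $T=O(B\log B)$. Divide time into blocks $I_\nu=\{\nu B,\dots,(\nu+1)B-1\}$.

*Step 2: The trajectory generated by a sequence of labels.* Take labels $\omega(k)\in\{0,\pm\omega_1,\dots,\pm\omega_m\}$ for $k\ge0$, and put $\omega(k)=0$ for $k<0$. Define

$$\bar y(k)=\max_{j\le k}|y(j)|,\qquad R(k)=\max\Big\{rR(k-1),\ \frac{\bar y(k)-\bar y(k-1)}K\Big\},\qquad R(-1)=0.$$

Call $k$ a *jump* if $R(k)>rR(k-1)$. Time $0$ is a jump, and $R(k)\ge r^k/K$. Since $\bar y(k)\le K\sum_{j=0}^kR(j)\le KrR(k)/(r-1)$,

$$|y(j+1-\tau)|\le\delta R(j)\qquad(\tau>T).\tag{19}$$

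For $\nu\le C$ let $S_{\nu,l}=\emptyset$. For $\nu>C$ let $S_{\nu,l}$ be the set of lags $\tau\in\{1,\dots,CB\}$ such that

$$|y(j+1)-y(j+1-\tau)|<(\omega_l-2\delta)\big(R(j)+R(j-\tau)\big)\quad\text{for all }j\in I_{\nu-1}.\tag{20}$$

These sets increase with $l$. Call $k\in I_\nu$ *suppressed* if, for some $l$ and some $\tau\in S_{\nu,l}$,

$$\omega(k-\tau)\ne0\quad\text{and}\quad\max\{|\omega(k)|,|\omega(k-\tau)|\}=\omega_l.$$

Put $v(k)=0$ if $k$ is suppressed, and $v(k)=\omega(k)R(k)$ otherwise. Together with the given controller, this defines the trajectory recursively. For $k\in I_\nu$, the quantities $y(k)$, $u(k)$, $R(k)$ and $S_{\nu,l}$ depend only on labels before time $k$.

*Step 3: Choice of the labels.* We use two types of patterns. Each contains a set $Z\subset\{1,\dots,2CB\}$ with $|Z|\le Q$. Occurrence at time $j$ requires $\omega(j-z)=0$ for all $z\in Z$, together with the following conditions. We take $\operatorname{sgn}0=1$.

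- A pattern of type I is a pair $(\tau,Z)$ with $\tau\in\{1,\dots,T\}\cup\{\infty\}$. It requires $\omega(j)=\operatorname{sgn}\big(u(j)-y(j+1-\tau)\big)$, where $y(-\infty)=0$.

- A pattern of type II is a triple $(l,\mathcal T,Z)$, where $\mathcal T=\{\tau_1>\dots>\tau_q>\tau_{q+1}=0\}\subset\{0,\dots,CB\}$ is disjoint from $Z$. Put $t_i=j-\tau_i$, $\alpha_i=\omega_lR(t_i)$, and
$$\underline z_i=\max_{i'\le i}\big(y(t_{i'}+1)-\alpha_{i'}\big),\qquad\overline z_i=\min_{i'\le i}\big(y(t_{i'}+1)+\alpha_{i'}\big).$$
Let $c_i=(\underline z_i+\overline z_i)/2$ and $c_0=0$. The pattern requires $\omega(t_i)=\omega_l\operatorname{sgn}(u(t_i)-c_{i-1})$ for $1\le i\le q+1$.

A block $I_\nu$ with $\nu\ge C$ is *good* if every pattern occurs at some $j\in I_\nu$. We claim that, for large $B$, some sequence of labels makes all these blocks good.

Draw the labels independently and uniformly. A pattern involves at most $P_0=Q+q+1$ times. A greedy choice gives at least $B/P_0^2$ values $j\in I_\nu$ whose sets of involved times are disjoint. Requirements at negative times hold automatically. At each other involved time, the required label is a function of earlier labels. The corresponding matches are therefore independent, each with probability $1/(2m+1)$, also conditionally on the labels before time $(\nu-2C)B$. So the conditional probability that the pattern does not occur in $I_\nu$ is at most

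$$\big(1-(2m+1)^{-P_0}\big)^{B/P_0^2}.$$

The number of patterns is bounded by a polynomial in $B$. We can thus fix $B$, depending only on $a$, so that the conditional probability that $I_\nu$ is not good is at most $2^{-2C-1}$.

We now use the induction familiar from the local lemma [15]. Let $A_\nu$ be the event that $I_C,\dots,I_\nu$ are good, and the sure event if $\nu<C$. It depends only on labels before time $(\nu+1)B$. Suppose $\Pr(A_i)\ge\Pr(A_{i-1})/2$ for all $i<\nu$. Then

$$\Pr(A_{\nu-1})-\Pr(A_\nu)\le2^{-2C-1}\Pr(A_{\nu-2C-1})\le\tfrac12\Pr(A_{\nu-1}).$$

By induction every $A_\nu$ has positive probability. The $A_\nu$ are nested nonempty closed subsets of the compact space of label sequences, so they have a common point. Fix such a sequence.

*Step 4: Only boundedly many lags are exceptional.* We prove that $|S_{\nu,l}|\le d_l$ for all $\nu,l$, and that for $\nu\ge C$ and $\tau\ge1$,

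$$|y(j+1)-y(j+1-\tau)|\ge(1-\delta)R(j)\quad\text{for some }j\in I_\nu.\tag{21}$$

The size bounds hold up to block $C$. Assume they hold up to some block $\nu\ge C$.

Use a pattern of type I with $Z=S_{\nu,m}$. A time $j\in I_\nu$ at which it occurs is not suppressed. Hence $|y(j+1)-y(j+1-\tau)|\ge R(j)$. This proves (21) for $\tau\le T$. For $\tau>T$, use the pattern with $\tau=\infty$ together with (19). Since $R$ is increasing, (21) implies $S_{\nu+1,1}=\emptyset$.

Next let $l<m$, and suppose $|S_{\nu+1,l+1}|>d_{l+1}$. For each level $i$, put

$$S_i^*=\bigcup_{\nu'=\nu-C}^{\nu}S_{\nu',i},\qquad|S_i^*|\le(C+1)d_i.$$

From $S_{\nu+1,l+1}\setminus S_l^*$, repeatedly select the smallest remaining lag $\tau$ and delete $\{\tau\}\cup(\tau+S_l^*)$. By the definition of $d_{l+1}$, this can be done $q$ times. The selected lags and $0$ form a set $\mathcal T$ with no difference in $S_l^*$. Put $Z=(\mathcal T+S_m^*)\setminus\mathcal T$, so that $|Z|\le Q$. The pattern $(l,\mathcal T,Z)$ occurs at some $j\in I_\nu$.

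None of its times $t_i$ is suppressed. Indeed, they lie in $I_{\nu-C},\dots,I_\nu$. Suppose $t_i$ were suppressed through a level $l'$ and a lag $\tau\in S^*_{l'}$. Then $\omega(j-\tau_i-\tau)\ne0$, so $\tau_i+\tau\notin Z$, and hence $\tau_i+\tau\in\mathcal T$. Both labels then have modulus $\omega_l$, so $l'=l$. This makes $\tau\in S_l^*$ a difference of $\mathcal T$, which is impossible.

Therefore $y(t_i+1)=u(t_i)+\alpha_i\operatorname{sgn}(u(t_i)-c_{i-1})$. Let $i\ge2$. If $u(t_i)\ge c_{i-1}$, then $\underline z_i\ge c_{i-1}$ and $\overline z_i\le\overline z_{i-1}$. Otherwise $\overline z_i\le c_{i-1}$ and $\underline z_i\ge\underline z_{i-1}$. In both cases

$$\overline z_i-\underline z_i\le\tfrac12(\overline z_{i-1}-\underline z_{i-1}),$$

whatever the signs of these differences. As $\overline z_1-\underline z_1=2\alpha_1$, we get $\overline z_q-\underline z_q\le2\delta R(j)$.

If $u(j)\ge c_q$, take $i\le q$ attaining $\overline z_q$. Then

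$$y(j+1)-\alpha_{q+1}\ge c_q\ge y(t_i+1)+\alpha_i-\delta R(j).$$

The case $u(j)<c_q$ is symmetric, using $\underline z_q$. So for some $i\le q$,

$$|y(j+1)-y(j+1-\tau_i)|\ge(\omega_l-\delta)\big(R(j)+R(j-\tau_i)\big).$$

Since $\omega_l-\delta\ge\omega_{l+1}-2\delta$, this contradicts $\tau_i\in S_{\nu+1,l+1}$. The induction is complete.

*Step 5: The Lipschitz inequality.* Let $0\le k'<k$ with $k\in I_\nu$. Put $\tau=k-k'$ and $d=\|Y(k)-Y(k')\|$.

Suppose $(k-p,k]$ contains a jump, and let $j$ be the last one. Then $|y(j)|=\bar y(j)$ and $R(k)\le r^pR(j)$, so

$$d\ge|y(j)-y(j-\tau)|\ge KR(j)\ge2R(k)\ge|v(k)-v(k')|.$$

Otherwise $k\ge p$, $\nu\ge C+2$, and $R(i)=r^{i-k}R(k)$ for $k-p\le i\le k$. Each $j\in I_{\nu-1}$ satisfies $k-2B<j<k$. Thus $y(j+1)$ and $y(j+1-\tau)$ are corresponding entries of $Y(k)$ and $Y(k')$. By (21),

$$d\ge(1-\delta)e^{-2\delta}R(k).\tag{22}$$

If $v(k)=0$, or $v(k')=0$, or $\tau>CB$, then $|v(k)-v(k')|\le(1+\delta)R(k)\le Ld$.

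In the remaining case let $\omega_l=\max\{|\omega(k)|,|\omega(k')|\}$. Since $k$ is not suppressed, $\tau\notin S_{\nu,l}$. So (20) fails at some $j\in I_{\nu-1}$, and $j-\tau>k-p$. Using $\omega_l\ge1/2$, we get

$$d\ge(\omega_l-2\delta)e^{-2\delta}\big(R(k)+R(k')\big)\ge\frac{\omega_l}{L}\big(R(k)+R(k')\big)\ge\frac{|v(k)-v(k')|}{L}.$$

This proves (18). Note that (22) holds in every case.

*Step 6: The plant.* By (22), the points $Y(k)$ are at least $d_*=(1-\delta)e^{-2\delta}/K$ apart. Choose $0<\varrho<d_*/2$ with $L/(1-2\varrho/d_*)\le a$. Assign the value $v(k)$ to the ball of radius $\varrho$ about $Y(k)$. By (18), the resulting function is $a$-Lipschitz on the union of these balls.

By McShane's theorem [14], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend our function to $\mathbb R^p$, and convolve it with a smooth probability density supported in the ball of radius $\varrho$ about zero. The result $h$ is smooth and $a$-Lipschitz in the maximum norm, so $\sum_i|\partial_ih|\le a$. Moreover, $h(Y(k))=v(k)$ for all $k$.

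The constructed trajectory is therefore the closed-loop trajectory of this fixed plant in (13). Finally, (22) gives $\|Y(k)-Y(0)\|\ge d_*r^k$ for $k\ge1$. Hence $\limsup|y(k)|^{1/k}\ge r>1$. ∎
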